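\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{{\cal Q}}
\newcommand{\W}{{\cal W}}
\newcommand{\Nd}{{\cal N}_\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Frank--Wolfe complexity of piecewise star-convex functions in low dimension and the Kakeya conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
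\maketitle

\begin{abstract}
We study the oracle complexity of minimizing a difference of convex functions $f=g-h$ over $[-1,1]^n$, where $\nabla g$ is $L$-Lipschitz and $0=\min f\le f\le 1$. We assume that $f$ is piecewise star-convex with a single cell, that is, every point satisfies the star inequality towards a minimizer which may depend on the point. A Frank--Wolfe scheme reaches accuracy $\eps$ in ${\cal O}(nL/\eps)$ calls to a local oracle. We prove that, for each $\alpha>0$ and all large $L$, accuracy $1/3$ requires $L^{1-\alpha}$ calls. This holds for deterministic methods in a dimension depending only on $\alpha$, and for randomized methods in dimension ${\cal O}_\alpha(\log L)$. For randomized methods in fixed dimension and at a fixed accuracy $\eps\le1/3$, we prove a zero--one law. If the Minkowski form of the Kakeya conjecture is true, the optimal exponent of $L$ is $0$ in every dimension. If it fails in some dimension, the exponent tends to the Frank--Wolfe value $1$ as the dimension grows.
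\end{abstract}

\noindent{\bf Keywords:} Frank--Wolfe algorithm; DC optimization; piecewise star-convex function; oracle complexity; Kakeya conjecture.

\section{Introduction}
In DC optimization one minimizes $f:=g-h$, with $g$ and $h$ convex, over a convex set; see \cite{TaoAn}. We consider the case where the set is compact, $g$ has an $L$-Lipschitz gradient and $h$ may be nonsmooth. Global minimization is intractable in this generality. One therefore looks for geometric conditions under which it is as easy as in the convex case.

The Frank--Wolfe algorithm \cite{FW} is well suited to this model, since it needs only an upper quadratic bound on $f$; see \cite{Khamaru}. D\'iaz Mill\'an, Ferreira and Ugon \cite{DFU} proposed \emph{piecewise star-convexity} as a condition under which it keeps its convex rate ${\cal O}(1/k)$. Their notion relaxes the star-convexity of \cite{NP} in two ways: the domain is divided into cells, and the center of the star may depend on the point. A first-order condition with a moving center was studied in \cite{Aiming}. For convex and star-convex functions, however, the Frank--Wolfe rate is far from optimal in low dimension. Cutting-plane methods solve both kinds of problem with a number of oracle calls polynomial in $n$ and $\log(1/\eps)$; see \cite{NY,LV}. It is natural to ask whether the class of \cite{DFU} shares this property, or whether Frank--Wolfe is already the best that can be done.

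The lower bounds we know of do not decide this question. Those of \cite{Jaggi,Lan} concern only methods based on linear minimization. Those of \cite{CDHS,HSS,YFL}, for stationary points, quasar-convex functions and Polyak--\L ojasiewicz functions, use a dimension at least as large as the number of queries. The low-dimensional bounds of \cite{Vavasis,BM,HZ} concern functions with no star-type property.

In this paper we treat functions with values in $[0,1]$ on the cube $[-1,1]^n$ and with a single cell, so that the center is a global minimizer depending on the point. Frank--Wolfe needs at most $8nL/\eps$ calls to a local oracle. We show that, for any $\alpha>0$ and large $L$, accuracy $1/3$ already requires $L^{1-\alpha}$ calls. This holds for deterministic methods in dimension ${\cal O}(\alpha^{-2})$, and for randomized methods in dimension ${\cal O}_\alpha(\log L)$ (Theorem~\ref{th:lower}). In particular, the theorem of Lee and Valiant \cite{LV} has no analogue for this class.

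The remaining case, randomized methods in fixed dimension, turns out to be the Kakeya problem. At a fixed accuracy $\eps\le 1/3$, the optimal exponent of $L$ is $0$ in every dimension where the Minkowski form of the Kakeya conjecture holds. By the theorem of Wang and Zahl \cite{WZ}, this includes $n\le3$. If the conjecture fails in some dimension, the exponent tends to $1$ as $n\to\infty$ (Corollary~\ref{cor:dichotomy}). Thus a method with complexity $C_n(L/\eps)^{0.99}$ in every dimension would prove the Kakeya conjecture. The converse is proved only at fixed accuracy, and we do not determine the dependence on $\eps$ in fixed dimension.

The lower bounds have two parts. We first hide a long descending path, an idea that goes back to \cite{Aldous,Vavasis}; a hierarchy of scales makes the exponent nearly $1$. We then add variables and cut a narrow valley from every point to a minimizer. A method cannot see these valleys if they form a small set of Nikodym type \cite{Nikodym}. The passage between Nikodym and Kakeya sets by a projective map is due to Tao \cite{Tao}, and we prove the versions that we need.

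Section~\ref{sec:prelim} fixes notation and states the Kakeya conjecture. Section~\ref{sec:problem} describes the problem and the oracle. Section~\ref{sec:class} defines the function class and a way of constructing its members. Section~\ref{sec:alg} contains the upper bounds, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conclusions} our conclusions.

\section{Preliminaries}\label{sec:prelim}
In this section we collect notation and the facts from geometric measure theory used below. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\Q^n:=[-1,1]^n$. For bounded $E\subset\R^n$, let $\Nd(E)$ be the least number of closed balls of radius $\delta$ that cover $E$. This number is subadditive, and it is additive on sets at mutual distance greater than $2\delta$. It grows by at most a constant factor when $E$ is replaced by a Lipschitz image or by its $C\delta$-neighborhood. The $\delta$-neighborhood of $E$ has volume at least $c_n\delta^n\Nd(E)$.

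\begin{definition}
A \emph{Besicovitch set} is a bounded subset of $\R^n$ containing a unit segment in every direction. The \emph{Kakeya conjecture} in dimension $n$, in its discretized Minkowski form, is the following statement.
\begin{itemize}
\item[$({\bf K}_n)$] For each $\beta>0$ there is $\delta_0>0$ such that $\Nd(E)\ge\delta^{\beta-n}$ for all $\delta\in(0,\delta_0]$ and all Besicovitch sets $E\subset\R^n$.
\end{itemize}
\end{definition}

\begin{remark}\label{rk:ball}
It suffices to consider subsets of the closed unit ball $\mathbb B$. Indeed, every unit segment lies in $c+\mathbb B$ for some $c\in n^{-1/2}\Z^n$. Hence the union of the sets $(E-c)\cap\mathbb B$ is a Besicovitch set, and for $\delta\le1$ its covering number is at most $C_n\Nd(E)$.
\end{remark}

The statement $({\bf K}_1)$ is trivial. The cases $n=2$ and $n=3$ follow from the volume estimates for unions of tubes in \cite{Cordoba} and \cite{WZ}, respectively.

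\begin{theorem}[\cite{Cordoba,WZ}]\label{th:WZ}
The statement $({\bf K}_n)$ holds for $n\le3$.
\end{theorem}

To our knowledge the conjecture is open for general $n$; see \cite{KT} for background.

\section{The DC optimization problem}\label{sec:problem}
We consider the problem
\begin{equation}\label{pr:main}
\min_{x\in\Q^n} f(x):=g(x)-h(x),
\end{equation}
where $g,h:\R^n\to\R$ are convex and $g$ is differentiable. We assume that, for some $L\ge1$,
\begin{itemize}
\item[{\bf (A)}] $\nabla g$ is $L$-Lipschitz on $\Q^n$, $\ \min_{\Q^n}f=0$, and $\max_{\Q^n}f\le1$.
\end{itemize}
Put $\partial f(x):=\nabla g(x)-\partial h(x)$. The descent lemma for $g$ and the subgradient inequality for $h$ give
\begin{equation}\label{eq:upper}
f(y)\le f(x)+w^\top(y-x)+\frac L2\|y-x\|^2,\qquad x,y\in\Q^n,\quad w\in\partial f(x).
\end{equation}
Moreover, the directional derivative of $f$ is $f'(x;d)=\min\{w^\top d:\ w\in\partial f(x)\}$.

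We use the local oracle model of \cite{NY}. A \emph{method} queries points of $\Q^n$ one after another and receives the germs of $g$ and $h$ at each of them. The answers thus include values, full subdifferentials and all derivatives that exist. A method is \emph{deterministic} if each query is a function of the previous answers. It is \emph{randomized} if the queries also depend measurably on a random seed. The computation between queries is not restricted.

\section{Piecewise star-convexity with a moving center}\label{sec:class}
In this section we define the function class and show how to construct members of it with prescribed local behavior. We start from \cite[Definition~4.3]{DFU}.

\begin{definition}\label{def:psc}
Let $\{{\cal C}_i\}_{i\in I}$ be a partition of $\Q^n$ into convex cells. The function $f$ is \emph{piecewise star-convex} if, for each $i\in I$ and $x\in{\cal C}_i$, some minimizer $x_x^*$ of $f$ on ${\cal C}_i$ satisfies
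\begin{equation}\label{eq:star}
f\big((1-t)x+tx_x^*\big)\le(1-t)f(x)+tf(x_x^*),\qquad t\in[0,1].
\end{equation}
We denote by $\W_n(L)$ the class of problems \eqref{pr:main} that satisfy {\bf(A)} and are piecewise star-convex with the single cell $\Q^n$.
\end{definition}

\begin{example}\label{ex:dist}
If $S\subset\Q^n$ is closed and nonempty, then $f=\dist(\cdot,S)^2/(4n)$ belongs to $\W_n(1)$, with $x_x^*$ a nearest point of $S$. Thus $\W_n(L)$ contains functions that are not star-convex.
\end{example}

For $\eps\in(0,1)$, let $D_n(L,\eps)$ be the least $N$ such that some deterministic method, on every problem in $\W_n(L)$, has $f\le\eps$ at one of its first $N$ queries. Define $R_n(L,\eps)$ in the same way for randomized methods that succeed with probability at least $1/2$ on every problem. Then $R_n\le D_n$. Both numbers are nondecreasing in $L$ and in $1/\eps$, and also in $n$, since idle variables may be added.

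The next definition asks for \eqref{eq:star} only when $t$ is very small.

\begin{definition}\label{def:desc}
Let $\ell\ge1$. A continuous function $F:\Q^d\to[0,1]$ is \emph{$\ell$-descending} if for each $u\in\Q^d$ there is $v(u)\in\Q^d$ such that
\begin{equation}\label{eq:desc}
F\big((1-t)u+tv(u)\big)-(1-t)F(u)\le
\begin{cases}0,&0\le t\le1/\ell,\\ \ell t^2,&1/\ell<t\le1.\end{cases}
\end{equation}
\end{definition}

Given $\ell$ and a parameter $\Lambda\ge1$, we associate with each continuous $\phi:\Q^d\to\R$ its Moreau envelope
\begin{equation}\label{eq:env}
\bar\phi(u):=\min_{u'\in\Q^d}\big\{\phi(u')+\sigma\|u-u'\|^2\big\},\qquad u\in\R^d,\qquad \sigma:=16\ell\Lambda^2.
\end{equation}
Given a map $b:\Q^m\to\Q^m$, we say that $\hat z\in\Q^m$ is \emph{marked} if
\begin{equation}\label{eq:marked}
\|(1-t)z+tb(z)-\hat z\|\le\frac{t}{2\Lambda}\qquad\text{for some } z\in\Q^m \text{ and } t\in[1/\ell,1].
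\end{equation}
The following result turns any descending function into a member of our class. The modification is visible only at marked points.

\begin{proposition}\label{pr:lift}
Let $F:\Q^d\to[0,1]$ be $\ell$-descending and let $b:\Q^m\to\Q^m$ be any map. There is $f\in\W_{d+m}(2\sigma)$, with $g=\sigma\|\cdot\|^2$, such that
\begin{equation}\label{eq:visible}
f(u',z')=\bar F(u')+\sigma\dist(z',\Q^m)^2
\end{equation}
for all $u'\in\R^d$ and all $z'$ in a neighborhood of each unmarked point of $\Q^m$.
\end{proposition}

\begin{proof}
Let ${\cal G}$ be the closure of the set of triples
\[
(x,e,c)=\big((u,z),\,(v(u),b(z)),\,F(u)\big),\qquad (u,z)\in\Q^{d+m}.
\]
This set is compact. Write $x_t:=(1-t)x+te$ and define
\begin{equation}\label{eq:deff}
f(y):=\min\big\{(1-t)c+\sigma\|y-x_t\|^2:\ (x,e,c)\in{\cal G},\ t\in[0,1]\big\}.
\end{equation}
The function $h:=\sigma\|\cdot\|^2-f$ is a maximum of affine functions, hence convex. Clearly $f\ge0$. Taking $t=0$ gives $f\le1$ on $\Q^{d+m}$, and taking $t=1$ gives $f(e)=0$ for each triple. Thus {\bf(A)} holds with $L=2\sigma$.

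Let $(x,e,c)$ and $t$ attain the minimum at $y$, and let $s\in[0,1]$. For $t':=t+s(1-t)$ we have $1-t'=(1-s)(1-t)$ and $x_{t'}=(1-s)x_t+se$. Therefore
\[
f\big((1-s)y+se\big)\le(1-s)(1-t)c+\sigma(1-s)^2\|y-x_t\|^2\le(1-s)f(y),
\]
which is \eqref{eq:star} with center $e$. Hence $f\in\W_{d+m}(2\sigma)$.

The inequality ``$\le$'' in \eqref{eq:visible} follows by taking $t=0$. For the converse, let $\hat z$ be unmarked, let $\|z'-\hat z\|\le1/(4\Lambda\ell)$, and let $z''$ be the projection of $z'$ onto $\Q^m$. By continuity, it suffices to bound the terms of \eqref{eq:deff} that come from a point $x=(u,z)$ before the closure is taken. Write $x_t=(u_t,z_t)$. Since $z_t\in\Q^m$, such a term is at least
\begin{equation}\label{eq:term}
(1-t)F(u)+\sigma\|z''-z_t\|^2+\sigma\|u'-u_t\|^2+\sigma\dist(z',\Q^m)^2.
\end{equation}
If $t>1/\ell$, then $\|z''-z_t\|\ge t/(2\Lambda)-1/(4\Lambda\ell)\ge t/(4\Lambda)$, so $\sigma\|z''-z_t\|^2\ge\ell t^2$. By \eqref{eq:desc}, the first two summands in \eqref{eq:term} therefore add up to at least $F(u_t)$, for every $t\in[0,1]$. The conclusion follows from \eqref{eq:env}.
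\end{proof}

\section{Frank--Wolfe algorithm and random search}\label{sec:alg}
In this section we give two upper bounds. The first comes from the scheme of \cite{DFU}, which we state with the classical open-loop stepsize and a specific choice of subgradient.

\medskip
\hrule
\begin{algorithm}{\bf Frank--Wolfe algorithm}\label{alg:fw}
\begin{description}
\item[Step 0.] Choose $x^0\in\Q^n$ and put $k=0$.
\item[Step 1.] Let $(w^k,p^k)$ minimize $w^\top(p-x^k)$ over $w\in\partial f(x^k)$ and $p\in\Q^n$, and let $\omega_k$ be the minimum value.
\item[Step 2.] Put $\lambda_k:=2/(k+2)$ and $x^{k+1}:=x^k+\lambda_k(p^k-x^k)$. Increase $k$ by one and return to {\bf Step 1}.
\end{description}
\end{algorithm}
\hrule
\medskip

\begin{remark}
Where $h$ is differentiable, Step~1 is one linear minimization. At a kink it may be more expensive, but it still uses only one oracle call. Some selection rule is needed there. For $f(x)=(|x|-1)^2$ on $[-1,1]$ we have $0\in\partial f(0)$, although $0$ is not a minimizer. Hence the inequality of \cite[Proposition~4.9]{DFU} does not hold for every subgradient.
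\end{remark}

\subsection{Iteration complexity of the Frank--Wolfe algorithm}
The following bound is obtained by the standard argument; see \cite{Jaggi,DFU}.

\begin{proposition}\label{pr:fw}
For every problem in $\W_n(L)$, Algorithm~\ref{alg:fw} satisfies $f(x^k)\le8nL/(k+2)$ for all $k\ge1$. Consequently, $D_n(L,\eps)\le8nL/\eps$.
\end{proposition}

\begin{proof}
By \eqref{eq:star}, we have $\omega_k\le f'(x^k;x^*_{x^k}-x^k)\le-f(x^k)$. Since $\|p^k-x^k\|^2\le4n$, inequality \eqref{eq:upper} gives
\[
f(x^{k+1})\le(1-\lambda_k)f(x^k)+2nL\lambda_k^2 .
\]
The bound follows by induction, using $(k+1)(k+3)\le(k+2)^2$.
\end{proof}

\subsection{Complexity of random search}
The second method evaluates $f$ at independent uniform points of $\Q^n$. Its analysis rests on the following consequence of $({\bf K}_n)$, a variant of the implication from Kakeya to Nikodym estimates in \cite{Tao}.

\begin{lemma}\label{le:nikodym}
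Assume $({\bf K}_n)$, and let $0<t_1<t_2\le1$ and $\beta>0$. For all sufficiently small $\delta$ and every map $e:\frac12\Q^n\to\Q^n$, the $\delta$-neighborhood of
\[
Z:=\big\{(1-t)x+te(x):\ x\in\tfrac12\Q^n,\ t\in[t_1,t_2]\big\}
\]
has volume at least $\delta^\beta$.
\end{lemma}

\begin{proof}
The constants $c,C>0$ below depend only on $n,t_1,t_2$. Let $X:=\delta\Z^n\cap\frac12\Q^n$ and $d(x):=e(x)-x$. If $\|d(x)\|_\infty<\delta$ for half of the points of $X$, then these points lie within $\sqrt n\,\delta$ of $Z$. In that case $\Nd(Z)\ge c\delta^{-n}$ and we are done.

Otherwise, put $\vartheta:=(t_2/t_1)^{1/2}$. Sort the points with $\|d(x)\|_\infty\ge\delta$ by the position and sign of a largest coordinate of $d(x)$, and by the interval $[\delta\vartheta^j,\delta\vartheta^{j+1})$ containing $\|d(x)\|_\infty$. There are at most $C\log(1/\delta)$ classes. After a symmetry of the cube, we obtain $\rho\in[\delta,2]$ and $X'\subset X$ such that
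\[
\#X'\ge\eta\delta^{-n},\qquad \eta:=\frac{c}{\log(1/\delta)},\qquad \rho\le d_1(x)=\|d(x)\|_\infty<\vartheta\rho\quad(x\in X').
\]
Put $\Omega_\tau:=\{\omega:\ (\tau,\omega)\in X'\}$. At most $2/\delta$ of these sets are nonempty, and each has at most $(2/\delta)^{n-1}$ elements. Hence at least $c\eta/\delta$ values of $\tau$ satisfy $\#\Omega_\tau\ge\frac14\eta\delta^{1-n}$. Among them choose a $3\rho$-separated set $H$ with $\#H\ge c\eta/\rho$.

Fix $\tau\in H$. For $x=(\tau,\omega)\in X'$ and $s\in[\vartheta t_1,t_2]$, the number $t=s\rho/d_1(x)$ lies in $[t_1,t_2]$. Therefore $Z$ contains
\[
Z_\tau:=\big\{(\tau+s\rho,\ \omega+s\psi(\omega)):\ \omega\in\Omega_\tau,\ s\in[\vartheta t_1,t_2]\big\},
\]
where $\psi(\omega):=\rho\,(d_2(x),\dots,d_n(x))/d_1(x)$ satisfies $\|\psi(\omega)\|_\infty\le2$. Replace the first coordinate $\tau+s\rho$ by $s$, and then apply the map $(s,y)\mapsto(1/s,y/s)$, which is Lipschitz on the region concerned. We obtain
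\[
Y:=\big\{(r,\ \psi(\omega)+r\omega):\ \omega\in\Omega_\tau,\ 1/t_2\le r\le1/(\vartheta t_1)\big\},\qquad \Nd(Y)\le C\rho^{-1}\Nd(Z_\tau).
\]
The set $Y$ contains a segment of length at least $c$ in each direction $(1,\omega)$ with $\omega\in\Omega_\tau$.

We now supply the missing directions. Let $\omega_0$ be uniform in $\delta\Z^{n-1}\cap2\Q^{n-1}$. A given point of $\delta\Z^{n-1}\cap\Q^{n-1}$ lies in $\Omega_\tau+\omega_0$ with probability at least $c\eta$. Hence $C\eta^{-1}\log(1/\delta)$ such translates cover this grid. Take the union of the images of $Y$ under the corresponding shears $(r,y)\mapsto(r,y+r\omega_0)$. Its $C\delta$-neighborhood contains a segment of length $c$ in every direction $(1,\omega)$ with $\omega\in\Q^{n-1}$. Adding the images under coordinate permutations and dilating by $1/c$, we get a Besicovitch set. By $({\bf K}_n)$,
\[
\delta^{\beta/2-n}\le C\eta^{-1}\log(1/\delta)\,\rho^{-1}\Nd(Z_\tau).
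\]
The sets $Z_\tau$, $\tau\in H$, are at mutual distance greater than $2\rho\ge2\delta$. Summing over $H$ gives $\Nd(Z)\ge c\,\delta^{\beta/2-n}/\log^3(1/\delta)$, and the lemma follows.
\end{proof}

\begin{theorem}\label{th:search}
Assume $({\bf K}_n)$, and fix $\eps\in(0,1)$ and $\beta>0$. Then $R_n(L,\eps)\le L^\beta$ for all $L\ge L_0(n,\eps,\beta)$. The bound is attained by random search.
\end{theorem}

\begin{proof}
Let $f\in\W_n(L)$. Define $Z$ as in Lemma~\ref{le:nikodym}, with $e(x):=x_x^*$, $t_1:=1-\eps/2$ and $t_2:=1-\eps/4$. Every $z\in Z$ satisfies $f(z)\le\eps/2$ and $\|z\|_\infty\le1-\eps/8$.

Let $w\in\partial f(z)$. Applying \eqref{eq:upper} to a step of length $\eps/8$ against $w$, and using $f\ge0$, we get $\|w\|\le8/\eps+L\eps/16\le9L/\eps$. Put $\delta:=\eps^2/(20L)$. If $\|y-z\|\le\delta$, then $y\in\Q^n$ and
\[
f(y)\le\frac\eps2+\frac{9\eps}{20}+\frac{L\delta^2}{2}\le\eps .
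\]
By Lemma~\ref{le:nikodym}, for large $L$ a uniform point of $\Q^n$ has $f\le\eps$ with probability at least $2^{-n}\delta^{\beta/2}$. Thus $\lceil2^n\delta^{-\beta/2}\rceil\le L^\beta$ samples succeed with probability at least $1-1/e$.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}
In this section we construct the two inputs of Proposition~\ref{pr:lift}: a descending function that is hard to minimize, and a map $b$ that marks few points.

\subsection{A descending function with a hidden path}
Fix an integer $J\ge2$, and let $\Lambda$ be an integer that is sufficiently large in terms of $J$. Put
\[
d:=6J^2,\qquad B:=\Lambda^{2J},\qquad r_j:=\Lambda^{(J+1)(j+2)},\qquad \kappa_j:=\Lambda^{-2j}.
\]
These numbers satisfy
\begin{equation}\label{eq:params}
\kappa_{j+1}r_j^2=r_0B^{j+1},\qquad \kappa_{j+1}r_j\ge1,\qquad \Lambda\le r_{j+1}/r_j\le B/2 .
\end{equation}
Let $\Xi$ be a maximal $(100/\Lambda)$-separated subset of the unit ball of $\R^d$, so that $\#\Xi\ge(\Lambda/100)^d$. Let $\xi_{j,l}$, for $0\le j<J$ and $0\le l<B^{J-j}$, be independent and uniform in $\Xi$. Define the \emph{nodes}
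\[
\gamma_i:=\sum_{j=0}^{J-1}r_j\,\xi_{j,\lfloor i/B^j\rfloor},\qquad 0\le i<B^J .
\]
Let ${\cal F}_i$ be the $\sigma$-algebra generated by the $\xi_{j,l}$ with $lB^j\le i$. It determines $\gamma_0,\dots,\gamma_i$.

Let $\nu(i)$ be the largest $j\le J$ such that $B^j$ divides $i$. Then $\|\gamma_i-\gamma_{i-1}\|\le4r_{\nu(i)}$. Divide each segment $[\gamma_{i-1},\gamma_i]$ into $4r_{\nu(i)}$ equal steps. This gives points $y_0,\dots,y_M$ with $\|y_{a+1}-y_a\|\le1$, in which the node $\gamma_i$ has index $A(i):=\sum_{l=1}^i4r_{\nu(l)}$. If $B^{j+1}$ divides $p$ and $p\le q<p+B^{j+1}$, then \eqref{eq:params} gives
\begin{equation}\label{eq:block}
\|\gamma_q-\gamma_p\|\le4r_j,\qquad A(q)-A(p)\le\sum_{l=0}^j4r_lB^{j+1-l}\le8r_0B^{j+1}=8\kappa_{j+1}r_j^2 .
\end{equation}
In particular $M\le8r_0B^J$. Also $M\ge3r_0B^J$ and $M\ge4r_{J-1}$.

Put $\tau_a:=\kappa_{\nu(i)}$ if $a=A(i)$, and $\tau_a:=1$ for all other $a$. With $W:=10M\Lambda^{2J}$, define on $\Q^d$
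\[
\phi_a(u):=\frac{4(M-a)+\tau_a\|Wu-y_a\|^2}{10M},\qquad \phi_*(u):=\frac{1+\|u\|_\infty}{2},\qquad F:=\min\{\phi_*,\phi_0,\dots,\phi_M\}.
\]
The first node of each block carries a wide paraboloid, which will conceal the narrower ones that follow it. We also write
\[
\phi_a(u)=c_a+\mu_a\|u-y_a/W\|^2,\qquad c_a=\tfrac25(1-a/M),\qquad W\le\mu_a\le\Lambda^{2J}W .
\]

\begin{lemma}\label{le:desc}
The function $F$ is $\ell$-descending, with $\ell:=3\Lambda^{2J}W\le240\Lambda^{2J^2+6J+2}$.
\end{lemma}

\begin{proof}
Clearly $0\le F\le1$. Fix $u\in\Q^d$ and a piece $\phi$ with $\phi(u)=F(u)$. We shall find $v\in\Q^d$ such that
\[
\Delta(t):=\phi((1-t)u+tv)-(1-t)\phi(u)
\]
is nonpositive for $t\le1/(2W)$ and is at most $t+\Lambda^{2J}Wt^2$ for all $t\in[0,1]$. This implies \eqref{eq:desc}, because $F\le\phi$, $\ell\ge2W$, and $t\le2Wt^2$ for $t\ge1/(2W)$.

All the points $y_a/W$ have norm at most $2r_{J-1}/W\le1/2$. If $\phi=\phi_M$, take $v=y_M/W$. Then $\Delta\le0$ by convexity, since $c_M=0$.

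Let $\phi=\phi_a$ with $a<M$. Then $\|Wu-y_a\|\ge1$, for otherwise $\|Wu-y_{a+1}\|<2$ and $\phi_{a+1}(u)<\phi_a(u)$. Thus $\zeta:=\|u-y_a/W\|\ge1/W$. Take $v:=y_a/W-(u-y_a/W)/(2\zeta)\in\Q^d$. Then
\[
\Delta(t)=tc_a+\mu_a\big((1-t)\zeta-t/2\big)^2-(1-t)\mu_a\zeta^2\le t\Big(c_a-\frac{\mu_a(1-t)}{W}+\frac{\mu_at}{4}\Big).
\]
Both required bounds follow from $c_a\le2/5$ and $W\le\mu_a\le\Lambda^{2J}W$.

Finally, let $\phi=\phi_*$ and $s:=\|u\|_\infty$. If $s<1/W$, then $\|Wu-y_0\|\le\frac32r_{J-1}$ for large $\Lambda$. This gives $\tau_0\|Wu-y_0\|^2\le\frac94r_0B^J<M$, and hence $\phi_0(u)<1/2\le\phi_*(u)$, a contradiction. So $s\ge1/W$, and we take $v:=-u/s$. For $t\le1/(2W)$ we have $\|(1-t)u+tv\|_\infty=(1-t)s-t$, and so $\Delta(t)=0$. For every $t$, convexity gives $\Delta(t)\le t\phi_*(v)=t$.
\end{proof}

We now use the envelopes \eqref{eq:env} with this $\ell$. For $u\in\Q^d$, the minimum defining $\bar\phi_a(u)$ is attained on the segment $[u,y_a/W]$. Since $\sigma\ge\mu_a$, we get
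\begin{equation}\label{eq:barphi}
\bar\phi_a(u)=c_a+\bar\mu_a\|u-y_a/W\|^2,\qquad \bar\mu_a:=\frac{\sigma\mu_a}{\sigma+\mu_a}\in[\mu_a/2,\,\mu_a].
\end{equation}
The envelope $\bar F$ is the minimum of $\bar\phi_*$ and all the $\bar\phi_a$. Its truncation
\[
\bar F_i:=\min\{\bar\phi_*,\bar\phi_0,\dots,\bar\phi_{A(i)}\}
\]
is determined by ${\cal F}_i$. The next lemma shows that a query is unlikely to see beyond the next node.

\begin{lemma}\label{le:hide}
Let $0\le i<B^J-1$, $A(i+1)\le a\le M$ and $u\in\Q^d$. Then
\[
\Prob\big(\bar\phi_a(u)\le\bar F_i(u)\ \big|\ {\cal F}_i\big)\le(100/\Lambda)^d .
\]
\end{lemma}

\begin{proof}
Let $q\ge i+1$ be the last node with $A(q)\le a$. If $a>A(q)$, put $j':=\nu(q+1)$ and $s:=(a-A(q))/(4r_{j'})$, so that $y_a=(1-s)\gamma_q+s\gamma_{q+1}$. If $a=A(q)$, put $s:=0$ and $j':=0$. Let
\[
j:=\max\{\nu(l):\ i<l\le q\},\qquad p:=B^{j+1}\lfloor i/B^{j+1}\rfloor,\qquad \varrho:=\max\{r_j,\,sr_{j'}\}.
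\]
Then $p\le i<q<p+B^{j+1}$. By \eqref{eq:block} and \eqref{eq:params},
\[
\|y_a-\gamma_p\|\le8\varrho,\qquad a-A(p)\le8\kappa_{j+1}r_j^2+4\varrho\le12\kappa_{j+1}\varrho^2 .
\]
Moreover $\tau_a\ge\kappa_j=\Lambda^2\kappa_{j+1}$ and $\tau_{A(p)}\le\kappa_{j+1}$. Put $\zeta:=\|Wu-y_a\|$. The event in the statement implies $\bar\phi_a(u)\le\bar\phi_{A(p)}(u)$, and then \eqref{eq:barphi} gives
\[
\tfrac12\Lambda^2\zeta^2\le48\varrho^2+(\zeta+8\varrho)^2\le(\zeta+11\varrho)^2 .
\]
Hence $\zeta\le22\varrho/\Lambda$.

The point $y_a$ is a linear combination of the $\xi$'s with deterministic coefficients. We claim that some $\xi$ which is not among the generators of ${\cal F}_i$ has coefficient at least $\varrho/2$. If $sr_{j'}>r_j$, take $\xi_{j',(q+1)/B^{j'}}$, whose coefficient is $sr_{j'}=\varrho$. Otherwise $\varrho=r_j$. At most two variables of level $j$ occur in $y_a$, and their coefficients add up to $r_j$. Neither is a generator of ${\cal F}_i$, because $(i,q]$ contains a multiple of $B^j$. This proves the claim.

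Given all the other variables, the inequality $\zeta\le22\varrho/\Lambda$ confines this $\xi$ to a ball of radius $44/\Lambda$. Such a ball contains at most one point of $\Xi$.
\end{proof}

\subsection{Maps that mark few points}
We build $b$ from components, each of which handles a limited range of the parameter $t$ in \eqref{eq:marked}.

\begin{definition}
Let $\delta,\theta,p\in(0,1)$. A \emph{$(\delta,\theta,p)$-screen in dimension $k$} assigns to each $T\in(0,1]$ a random map $b:\Q^k\to\Q^k$, with finitely many outcomes, such that
\begin{equation}\label{eq:screen}
\Prob\big(\|(1-t)z+tb(z)-y\|\le\delta T\ \text{ for some } z\in\Q^k\big)\le p
\end{equation}
for every $y\in\R^k$ and $t\in[\theta T,T]$.
\end{definition}

There is always a screen with $p$ bounded away from $1$.

\begin{lemma}\label{le:screen1}
For every $\delta\in(0,1/10)$ there is a $(\delta,\,10\delta,\,1-e^{-50})$-screen in dimension one.
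\end{lemma}

\begin{proof}
Divide $[-1,1]$ into $q:=\lceil1/(\delta T)\rceil$ equal intervals. Their half-length is at most $\delta T$, and their midpoints are at least $\delta T$ apart. On the interval with midpoint $c$, let $b$ be a constant $b_c$, where the $b_c$ are independent and uniform among the midpoints.

The event in \eqref{eq:screen} implies $|(1-t)c+tb_c-y|\le2\delta T$ for some $c$. For each $c$, this holds for at most $4/t+1\le5/t$ values of $b_c$. It therefore has probability $p_c\le5\delta T/t\le1/2$. Also $p_c=0$ unless $|c-y|\le2t+2\delta T$, which leaves at most $4t/(\delta T)+5\le5t/(\delta T)$ midpoints. Thus $\sum_cp_c\le25$, and $\prod_c(1-p_c)\ge e^{-50}$.
\end{proof}

A counterexample to the Kakeya conjecture would make $p$ polynomially small.

\begin{lemma}\label{le:screen2}
Suppose that $({\bf K}_k)$ fails. Then there is $\alpha>0$ such that $(\delta,\delta^\alpha,\delta^\alpha)$-screens in dimension $k$ exist for arbitrarily small $\delta$.
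\end{lemma}

\begin{proof}
The constants $C$ depend only on $k$. By Remark~\ref{rk:ball}, there is $\beta>0$ such that, for arbitrarily small $\delta$, some Besicovitch set $E$ in the unit ball has $\Nd(E)\le C\delta^{\beta-k}$. For $\|\omega\|\le1$, choose $e(\omega)$ with $e(\omega)+s\omega\in E$ for all $s\in[0,1]$. Put
\[
\alpha:=\frac{\beta}{3k},\qquad \theta:=\delta^\alpha,\qquad E':=\bigcup_{\varsigma\in\{-1,1\}^k}\tfrac12(E+\varsigma).
\]
Then $\Nd(E')\le C\delta^{\beta-k}$.

Let $\rho:=\theta T/\sqrt k$, and let $q$ be a positive integer with $\rho/q\le\delta T$. Let $\Gamma$ be the translate of $\rho\Z^k$ by a uniform element of $(\rho/q)\{0,\dots,q-1\}^k$. Each point of $(\rho/q)\Z^k$ lies in $\Gamma$ with probability $q^{-k}$. Hence a given ball of radius $2\delta T$ meets $\Gamma$ with probability at most $C(\delta/\theta)^k$.

Write $z\in\Q^k$ as $z=c+\frac12\theta T\omega$, where $c$ is a nearest point of $\Gamma$ and $\|\omega\|\le1$. Let $\varsigma_i:=-1$ if $z_i\ge0$ and $\varsigma_i:=1$ otherwise, and set $b(z):=z+\frac12(e(\omega)+\varsigma)$. The choice of signs gives $b(z)\in\Q^k$. For $t\in[\theta T,T]$,
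\[
(1-t)z+tb(z)=c+\frac t2\Big(e(\omega)+\frac{\theta T}{t}\,\omega+\varsigma\Big)\in\Gamma+tE' .
\]
So the event in \eqref{eq:screen} forces $\Gamma$ to meet the $\delta T$-neighborhood of $y-tE'$. This neighborhood is covered by $\Nd(E')$ balls of radius $2\delta T$. The probability is thus at most $C\delta^\beta\theta^{-k}=C\delta^{2\beta/3}$, which is less than $\delta^\alpha$ for small $\delta$.
\end{proof}

Independent copies of a screen cover all values of $t$ and reduce the probability further.

\begin{lemma}\label{le:product}
Suppose that there is a $(\delta,\theta,p)$-screen in dimension $k$ with $\delta\ge1/\Lambda$. Let $S,r$ be positive integers with $\theta^S\le1/\ell$, and put $m:=kSr$. Then there is a random map $b:\Q^m\to\Q^m$, with finitely many outcomes, under which each point of $\Q^m$ is marked with probability at most $5\sqrt k\,S\Lambda p^r$.
\end{lemma}

\begin{proof}
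Split the coordinates into $S$ groups, each made of $r$ blocks of size $k$. On the blocks of group $s\in\{0,\dots,S-1\}$, let $b$ act by independent copies of the map assigned to $T=\theta^s$. For each group, fix at most $5\sqrt k\,\Lambda$ points of $[\theta T,T]$ such that every point of this interval is within $T/(4\sqrt k\,\Lambda)$ of one of them.

Suppose that \eqref{eq:marked} holds. Then $t\in[\theta T,T]$ for some group. Replacing $t$ by the nearest fixed point $t'$ moves each block of $(1-t)z+tb(z)$ by at most $2\sqrt k\,|t-t'|\le T/(2\Lambda)$. Hence the event in \eqref{eq:screen} occurs at $t'$ in all $r$ blocks of the group, with $y$ the corresponding block of $\hat z$. A union bound over the groups and the points $t'$ completes the proof.
\end{proof}

\subsection{Oracle-complexity analysis}
We can now prove the main result. It should be compared with the upper bound $24nL$ given by Proposition~\ref{pr:fw}.

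\begin{theorem}\label{th:lower}
For each integer $J\ge2$ there are $L_J,C_J>0$ with the following properties.
\begin{itemize}
\item[(i)] If $L\ge L_J$ and $n\ge12J^2$, then $D_n(L,1/3)\ge L^{1-4/J}$.
\item[(ii)] If $L\ge L_J$ and $n\ge C_J\log L$, then $R_n(L,1/3)\ge L^{1-4/J}$.
\item[(iii)] If $({\bf K}_k)$ fails for some $k$, then there is $n_J$ such that $R_n(L,1/3)\ge L^{1-4/J}$ for all $n\ge n_J$ and for an unbounded set of values of $L$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\Lambda:=\lfloor L^{1/(2J^2+6J+5)}\rfloor$ and $N:=B^{J-1}-1$. For large $L$, Lemma~\ref{le:desc} gives
\[
2\sigma=32\ell\Lambda^2\le L,\qquad \ell\le\Lambda^d .
\]
Since $(2J^2-2J)/(2J^2+6J+5)>1-4/J$, we also have $N+1=\Lambda^{2J^2-2J}\ge L^{1-4/J}$. For any map $b:\Q^m\to\Q^m$, let $f\in\W_{d+m}(L)$ be the function obtained from $F$ and $b$ by Proposition~\ref{pr:lift}. By monotonicity in $n$, it suffices to show that $N$ queries are not enough for these functions, with a suitable $m$.

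Fix a method. We define a \emph{simulated run}, in which the $i$-th query $(u^i,z^i)$, for $1\le i\le N$, is answered as if $g=\sigma\|\cdot\|^2$ and the objective were
\[
\bar F_i(u)+\sigma\dist(z,\Q^m)^2 .
\]
The method is extended arbitrarily to inconsistent answers. This run does not depend on $b$. Given the seed, its $i$-th query is ${\cal F}_{i-1}$-measurable. Consider the events
\[
{\cal E}_1:\ \ \bar\phi_a(u^i)\le\bar F_{i-1}(u^i)\ \text{ for some } i\le N,\ a\ge A(i);\qquad\quad {\cal E}_2:\ \ \text{some } z^i \text{ is marked}.
\]
By Lemma~\ref{le:hide},
\[
\Prob({\cal E}_1)\le NM(100/\Lambda)^d\le8\cdot100^d\Lambda^{2-2J^2},
\]
which is less than $1/4$ for large $\Lambda$.

Suppose that neither event occurs. All the pieces omitted from $\bar F_i$ are then strictly larger than $\bar F_i$ at $u^i$, so $\bar F=\bar F_i$ near $u^i$. By \eqref{eq:visible}, every simulated answer is the true answer for $f$. Hence the true run coincides with the simulated one, and $f(u^i,z^i)=\bar F_i(u^i)$. The $B$ consecutive blocks of $B^{J-1}$ nodes each contain $A(N)$ steps, so $A(N)\le M/B$. Therefore
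\[
f(u^i,z^i)\ge\min\big\{\tfrac12,\ \tfrac25(1-1/B)\big\}>\tfrac13,\qquad i=1,\dots,N,
\]
and the method fails. It remains to control ${\cal E}_2$.

To prove item (i), take $m=d$ and fix values of the $\xi$'s outside ${\cal E}_1$. The points $z^1,\dots,z^N$ are then fixed. Given $z\in\Q^m$, inequality \eqref{eq:marked} with $\hat z=z^i$ requires $b(z)$ to lie within $1/(2\Lambda)$ of the set $z+\R(z^i-z)$. These $N$ conditions exclude a subset of $\Q^m$ of volume at most $C_dN\Lambda^{1-d}$, which tends to $0$. So $b(z)$ can be chosen, for every $z$, in such a way that no $z^i$ is marked. The dimension is $2d=12J^2$.

For items (ii) and (iii), draw $b$ from Lemma~\ref{le:product}, independently of the $\xi$'s and the seed. We shall choose $k$ and $S$ independent of $\Lambda$, with $\theta^S\le\Lambda^{-d}$, and $r$ with $p^r\le\Lambda^{-d}$. Then
\[
\Prob({\cal E}_2)\le5\sqrt k\,SN\Lambda^{1-d}<1/4
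\]
for large $\Lambda$. The method thus succeeds with probability less than $1/2$ on average over finitely many problems, and hence on at least one of them.

For item (ii), use Lemma~\ref{le:screen1} with $\delta=1/\Lambda$, $S=2d$ and $r=\lceil e^{50}d\log\Lambda\rceil$. The dimension is $d+Sr\le C_J\log L$.

For item (iii), take $\alpha$ and a small $\delta$ from Lemma~\ref{le:screen2}, and let $L:=\lceil1/\delta\rceil^{2J^2+6J+5}$. Then $1/\Lambda\le\delta\le\Lambda^{-1/2}$, so we may take $S=r=\lceil2d/\alpha\rceil$. The dimension $n_J:=d+kSr$ does not depend on $\delta$.
\end{proof}

Item (ii) rules out any bound of the kind known for convex and star-convex functions.

\begin{corollary}\label{cor:exp}
There is $c>0$ such that $R_n(e^{2cn},1/3)\ge e^{cn}$ for all large $n$. In particular, $R_n(L,\eps)$ is not bounded by a polynomial in $n$ and $\log(L/\eps)$.
\end{corollary}

\begin{proof}
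Apply Theorem~\ref{th:lower}(ii) with $J=8$ and $L=e^{n/C_8}$.
\end{proof}

To state the result in fixed dimension, define the exponents
\[
\chi^{\rm det}_n(\eps):=\limsup_{L\to\infty}\frac{\log D_n(L,\eps)}{\log L},\qquad
\chi^{\rm ran}_n(\eps):=\limsup_{L\to\infty}\frac{\log R_n(L,\eps)}{\log L}.
\]

\begin{corollary}\label{cor:dichotomy}
Fix $\eps\in(0,1/3]$. Then $\lim_{n\to\infty}\chi^{\rm det}_n(\eps)=1$, and $\chi^{\rm ran}_n(\eps)=0$ for $n\le3$. Moreover,
\[
\lim_{n\to\infty}\chi^{\rm ran}_n(\eps)=\sup_n\chi^{\rm ran}_n(\eps)=
\begin{cases}
0,&\text{if $({\bf K}_n)$ holds for every $n$},\\
1,&\text{otherwise}.
\end{cases}
\]
\end{corollary}

\begin{proof}
Both exponents are nondecreasing in $n$, and they lie in $[0,1]$ by Proposition~\ref{pr:fw}. Theorem~\ref{th:search} gives $\chi^{\rm ran}_n(\eps)=0$ whenever $({\bf K}_n)$ holds, which includes $n\le3$ by Theorem~\ref{th:WZ}. The remaining statements follow from items (i) and (iii) of Theorem~\ref{th:lower} by letting $J\to\infty$.
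\end{proof}

Thus, at fixed accuracy, randomization lowers the limiting exponent of $L$ on this class if and only if the Kakeya conjecture is true.

\section{Conclusions}\label{sec:conclusions}
Allowing the star center to depend on the point preserves the Frank--Wolfe rate, but it destroys the logarithmic complexity of convex and star-convex minimization. The linear dependence of Frank--Wolfe on $L$ is optimal up to an arbitrarily small loss in the exponent. This holds in constant dimension for deterministic methods and in logarithmic dimension for randomized ones. For randomized methods in constant dimension and at fixed accuracy, the same optimality statement is equivalent to the failure of the Kakeya conjecture.

Two questions remain open. First, the threshold in Theorem~\ref{th:search} depends on $\eps$, and we do not know whether $R_n(L,\eps)\le(L/\eps)^{o(1)}$ uniformly in $\eps$, even for $n=2$ or $n=3$. Second, our hard instances use a nonsmooth $h$, and we do not know whether the lower bounds persist when $f$ itself has a Lipschitz gradient.

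\end{document}
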